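\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\s}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\sgn}{sgn}

\title{Forgetting slower than any power in a spin-glass model of immune networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the finitely connected immune network of Agliari, Annibale, Barra, Coolen and Tantari, the instruction that T-cells send to a B-clone switches spontaneously between expansion and suppression. We ask how long the network remembers its instructions. For heat-bath dynamics in equilibrium, without antigens and with the thermodynamic limit taken first, we determine the long-time decay of the disorder-averaged autocorrelations throughout the parallel processing phase, critical surface included. Inside the phase they decay as $\exp[-(1+o(1))\sqrt{(c/2\beta)\log t}\,\log\log t]$, where $c$ is the mean pattern size and $1/\beta$ the noise level. This law is slower than any power of $t$ and does not depend on the load.
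\newline
On the critical surface for clonal cross-talk the exponent is exactly halved. One formula covers both cases and the crossover between them: the patterns that are too large to have switched by time $t$ act on the rest of the network as a static pinning field. As a consequence, the signals received by B-clones have power spectrum $\omega^{-1+o(1)}$ at low frequency.
\end{abstract}

\maketitle

Spin-glass models of the immune system go back to Parisi \cite{parisi}. More recently, associative networks with diluted patterns have been used to explain how one population of T-cells can direct many B-clones at once \cite{multi}. Agliari, Annibale, Barra, Coolen and Tantari \cite{source,long} solved the finitely connected, extensively loaded version of this model by the replica method. They found a parallel processing phase that extends beyond the percolation threshold and ends on an explicit critical surface, where clonal cross-talk begins. The dynamics has been studied at low and medium load \cite{BA}. In this paper we find its long-time equilibrium behaviour at extensive load, in the whole parallel processing phase and on its boundary.

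Each B-clone listens to a few T-clones, which jointly tell it to expand or to contract. It was pointed out in \cite{source} that this instruction is bistable, since noise reverses it from time to time. This weak ergodicity breaking was proposed there as a mechanism of homeostasis, and the switching time was estimated for one isolated pattern. Patterns, however, come in all sizes and share T-clones, and above the percolation threshold a positive fraction of them form a single frustrated component. How fast does the network as a whole forget its instructions, and what happens to this memory at the onset of cross-talk?

Rare regions are known to control the relaxation of disordered magnets. On $\mathbb{Z}^d$ they produce a decay of roughly $\exp[-(\log t)^{d/(d-1)}]$ \cite{DRS,CMM}, which is still faster than any power. On regular trees the relaxation time is bounded below the reconstruction threshold \cite{BKMP} and polynomial in the height at the threshold \cite{DLP}. For pairwise spin glasses on sparse random graphs, the fast mixing theorems of \cite{LMRW,EZ} stop a constant factor short of the threshold. None of these results applies here, because the interaction graph contains cliques of unbounded size. We are not aware of an earlier rigorous determination, for a diluted spin glass, of the decay law with its exact constant both up to and at the transition.

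\bigskip

We begin with the model. There are $N$ T-clones with states $\s_i=\pm1$, and $N_B=\lfloor\alpha N\rfloor$ B-clones. The cytokine variables $\xi_i^\mu$ are independent. They equal $+1$ and $-1$ with probability $c/2N$ each, and $0$ otherwise. Their nonzero entries define a bipartite graph $\B$. We write $i\in\mu$ if $\xi_i^\mu\neq0$, and call the number $k_\mu$ of such $i$ the size of pattern $\mu$. Two T-clones are adjacent in the graph $\G$ if they belong to a common pattern. Once the B-clones are integrated out, the Gibbs weight is
\[
\exp\Big(\frac J2\sum_\mu M_\mu^2\Big),\qquad M_\mu=\sum_i\xi_i^\mu\s_i,\qquad J=\frac\beta c ,
\]
where $M_\mu$ is the signal received by clone $\mu$. Each spin is resampled at rate one from its conditional Gibbs law, and the process starts in equilibrium. With $\av{\cdot}$ for thermal averages and $\E$ for disorder averages, the quantities of interest are
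\begin{equation}\label{eq:C}
C_T(t)=\lim_{N\to\infty}\frac1N\sum_i\E\av{\s_i(0)\s_i(t)},\qquad
C_B(t)=\lim_{N\to\infty}\frac1{N_B}\sum_\mu\E\av{M_\mu(0)M_\mu(t)} .
\end{equation}

An isolated pattern of size $k$ follows the Curie--Weiss law $\mathrm{CW}_k(\tau)\propto\exp[\frac J2(\sum_{l\le k}\tau_l)^2]$. For $k\ge2$ let $\theta_k\in(0,1)$ be the mean of $\tau_1\tau_2$ under this law, and put $\theta_1=0$. Let $\kappa$ be Poissonian with mean $c$, write $q_k=\PP(\kappa=k)$, and set
\[
\Lambda=\alpha c^2\,\E\,\theta_{\kappa+2}^2 .
\]
Gaussian linearization gives $\theta_{k+2}=\int Dz\,\tanh\Theta\cosh^{k+1}\Theta\big/\int Dz\,\cosh^{k+1}\Theta$, where $\Theta=z\sqrt J+J$ and $Dz$ is the standard Gaussian measure. Hence $\Lambda=1$ is the critical surface of \cite{source}, and $\Lambda<1$ is the parallel processing phase. Let $\alpha_c$ be the load at which $\Lambda=1$. Finally, put
\[
k_t=\sqrt{\frac{2c}\beta\log t},\qquad \eta(t)=\Big(\frac{ec}{k_t}\Big)^{k_t}.
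\]

\begin{theorem}
Fix $c,\beta\in(0,\infty)$ and $\alpha_0\in(0,\alpha_c)$. For $\alpha\in[\alpha_0,\alpha_c]$ the limits \eqref{eq:C} exist. As $t\to\infty$, uniformly in such $\alpha$, both $C=C_T$ and $C=C_B$ satisfy
\begin{equation}\label{eq:main}
C(t)=\frac{\eta(t)}{1-\Lambda+\sqrt{\eta(t)}}\;e^{O((\log\log t)^2)} .
\end{equation}
In particular, for fixed $\alpha$,
\begin{equation}\label{eq:half}
\lim_{t\to\infty}\frac{-\log C(t)}{\sqrt{(c/2\beta)\log t}\,\log\log t}=
\begin{cases}1&\text{if }\Lambda<1,\\ 1/2&\text{if }\Lambda=1,\end{cases}
\end{equation}
and the power spectrum $S(\omega)=2\int_0^\infty C(t)\cos(\omega t)\,dt$ equals $\omega^{-1+o(1)}$ as $\omega\downarrow0$.
\end{theorem}

The picture behind \eqref{eq:main} is as follows. To reverse a pattern of size $k$ one must pass through $M\approx0$, which takes a time of about $e^{Jk^2/2}$. At time $t$ the patterns larger than $k_t$ are therefore still frozen, and their density is about $\eta(t)$. All other spins have equilibrated in their presence. The static response to a density $\eta$ of frozen spins is of order
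\[
\Phi(\eta)=\frac{\eta}{1-\Lambda+\sqrt\eta},
\]
which is linear in $\eta$ inside the phase and a square root on its boundary. The main difficulty is to prove that the other spins do equilibrate in time, even when they are critical.

Below, $\Lambda\le1$ throughout, and $K$ denotes positive constants that depend only on $c,\beta,\alpha_0$ and may change from line to line. The function $\Phi$ is increasing, with $\Phi(ax)\le a\Phi(x)$ for $a\ge1$ and $\Phi(x)\ge x/2$ for $x\le1$. Stirling's formula then gives
\begin{equation}\label{eq:stirling}
\Phi(q_k)=\Phi(\eta(t))\,e^{O((\log\log t)^2)}\qquad\text{whenever }k=k_t+O(\log k_t).
\end{equation}

\bigskip

We first describe the local topology. Seen from a T-clone, $\B$ converges locally to the following random tree $\T$ with root $o$. Each T-node has a Poisson$(\alpha c)$ number of patterns \emph{attached} to it. Each of these contains, besides that node, an independent Poisson$(c)$ number of new T-nodes, which are children of the node. From now on ``vertex'' means T-node. We write $\T_u$ for the subtree rooted at $u$, $L_r(u)$ for the vertices $r$ generations below $u$, and $d(u)=|L_1(u)|$. All exponential moments of $d(o)$ are finite.

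On a tree a gauge transformation makes all signs positive, and it commutes with the dynamics. Let $\nu$ be the resulting ferromagnetic Gibbs measure on generations $0,\dots,n$. Under $\nu$ the root spin is uniform, and the relative orientations within different patterns are independent and follow the Curie--Weiss laws. Hence $\Gamma_{vw}=\nu(\s_v\s_w)$ is the product of $\theta_{k_\mu}$ over the patterns on the path from $v$ to $w$. With $p_{vw}=\Gamma_{vw}^2$ and $\rho=\E\theta_{\kappa+2}^4/\E\theta_{\kappa+2}^2<1$,
\begin{equation}\label{eq:means}
\E\sum_{w\in L_r(o)}p_{ow}=\Lambda^r,\qquad \E\sum_{w\in L_r(o)}p_{ow}^2=(\rho\Lambda)^r .
\end{equation}
Let $P_t$ be the heat-bath semigroup. Its Dirichlet form is $\Dir(g)=\sum_v\nu(\Var_vg)$, where $\Var_v$ is the variance given all spins but $\s_v$. Put
\[
C_n(t)=\E\,\nu(\s_oP_t\s_o)=\E\,\nu\big((P_{t/2}\s_o)^2\big).
\]

A \emph{pinned state} is $\nu$ conditioned on the values of some spins. We need one non-classical result, due to Ding, Song and Sun \cite[Theorem 1.1]{DSS}: in a finite Ising ferromagnet with arbitrary external fields, possibly infinite, the influence $\av{\s_v\,|\,\s_w=1}-\av{\s_v\,|\,\s_w=-1}$ is at most its value in zero field. This influence equals $2\Cov(\s_v,\s_w)/\Var\s_w$, and it is nonnegative by the FKG inequality. Using the bound in both directions, we get for unpinned $v,w$
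\begin{equation}\label{eq:DSS}
0\le\Corr(\s_v,\s_w)\le\Gamma_{vw}\qquad\text{in every pinned state.}
\end{equation}

This leads to a percolation bound in the spirit of \cite{EKPS,PW,GP}. Keep the link from each vertex $u$ to each child $v$ independently with probability $p_{uv}$. Let $\pi_u(F)$ be the probability that a descending path of kept links joins $u$ to the set $F$. Thus $\pi_u(F)=1$ if $u\in F$, and otherwise $1-\pi_u(F)=\prod_{v\in L_1(u)}(1-p_{uv}\pi_v(F))$.

\begin{lemma}\label{lem:perc}
In every pinned state, $\Var\av{\s_u\,|\,\s_F}\le\pi_u(F)\Var\s_u$ for all $F\subset\T_u$.
\end{lemma}

\begin{proof}
We use induction from the leaves, for all pinned states at once. We may assume $u\notin F$. Reveal $Y_v=\s_{F\cap\T_v}$ for the children $v$ of $u$, one at a time. Before each step we are in a pinned state. In that state $\av{\s_u|\s_v}=a+b\s_v$ with $b^2\Var\s_v\le p_{uv}\Var\s_u$, by \eqref{eq:DSS}. Since $v$ separates $u$ from the rest of $\T_v$,
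\[
\Var\av{\s_u|Y_v}=b^2\Var\av{\s_v|Y_v}\le p_{uv}\pi_v(F)\Var\s_u .
\]
So the step preserves at least a fraction $1-p_{uv}\pi_v(F)$ of the mean conditional variance of $\s_u$.
\end{proof}

If $\pi_v\in[0,1]$ is a fixed function of $\T_v$ with mean $x$, then
\begin{equation}\label{eq:pois}
\E\prod_{v\in L_1(o)}(1-p_{ov}\pi_v)=\exp\Big(-\alpha c\,\E\big[1-(1-\theta_{\kappa+1}^2x)^\kappa\big]\Big)\ge e^{-\Lambda x}.
\end{equation}
Write $\pi_u^r=\pi_u(L_r(u))$. From \eqref{eq:pois} and $1-e^{-x}\le x/(1+x/2)$ we obtain, by induction,
\begin{equation}\label{eq:2r}
\E\,\pi_o^r\le2/r .
\end{equation}

We can now pass from the frustrated finite network to the tree. The argument is a version of quiet planting, see e.g.\ \cite{CKPZ}.

\begin{lemma}\label{lem:limit}
The limits \eqref{eq:C} exist, $C_T(t)=\lim_nC_n(t)$, and for $t\ge2$
\begin{equation}\label{eq:BT}
C_T(t)-e^{-t}\le\alpha\,C_B(t)\le C_T(t)\log t+K/t .
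\end{equation}
\end{lemma}

\begin{proof}
Let $\PP$ be the joint law of $\xi$ and a Gibbs sample $\s$. Define a second law $\PP^*$ as follows: draw $\B$, a uniform $\s$ and independent $\tau^\mu\sim\mathrm{CW}_{k_\mu}$, and set $\xi_i^\mu=\tau_i^\mu\s_i$ for $i\in\mu$. Let $Z$ be the partition function divided by its mean given $\B$. Then $d\PP^*/d\PP=Z$, so under both laws $\s$ is a Gibbs sample given $\xi$. Consider the relative entropies $D^*=\E^*\log Z$ and $D=-\E\log Z$. The $r$-ball of $i$ consists of the patterns containing a T-clone at $\G$-distance less than $r$ from $i$, together with their members. Under $\PP^*$, the gauge-transformed spins in a ball that is a tree have law $\nu$.

We first show that $D^*=o(N)$. Fix $l\ge1$ and let $\delta_{N,l}=\E^*\av{\s_1\cdots\s_l}^2$. With probability tending to one, the $r$-ball of clone $1$ is a tree that avoids $2,\dots,l$. Condition on all spins at distance at least $r$ from $1$. Jensen's inequality, Lemma~\ref{lem:perc} and \eqref{eq:2r} give $\limsup_N\delta_{N,l}\le2/r$ for every $r$, so $\delta_{N,l}\to0$.

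Now reveal the patterns in order. Given the earlier ones and the support of $\mu$, the signs of $\mu$ have Fourier coefficient at most $|\E^*[\prod_{i\in S}\s_i\,|\,\xi^1,\dots,\xi^{\mu-1}]|$ in modulus at each subset $S$ of the support. The support is independent of the earlier patterns, so this bound has mean square at most $\delta_{N,|S|}$. Relative entropy is at most the $\chi^2$-divergence, so the chain rule gives
\[
D^*\le N_B\,\E\min\Big\{k_1\log2,\ \sum_{l\ge1}\binom{k_1}{l}\delta_{N,l}\Big\}=o(N).
\]

Next, changing the signs of pattern $\mu$ changes $\log Z$ by at most $Jk_\mu^2/2$. For $s\in(0,1)$ the inequalities of Jensen and McDiarmid give
\[
-(1-s)\,\E^*[\log Z|\B]\le\log\E[Z^s|\B]\le s\,\E[\log Z|\B]+Ks^2\sum_\mu k_\mu^4 .
\]
Hence $D\le D^*/s+KsN$ for every such $s$, and $D=o(N)$.

Let $\phi_i(\xi,\s)$ be the mean of $\s_i(0)\s_i(t)$ for the dynamics started from $\s$, with everything outside the $n$-ball of $i$ deleted. Couple this dynamics to the full one, using the same clocks and update variables. They can disagree at $i$ at time $t$ only if the clocks ring in order, before time $t$, along some path of $\G$ from distance $n$ to $i$. A shortest such path has no chords, so it uses distinct patterns. Counting the choices for its last $n$ steps bounds the probability of disagreement by $(\alpha c^2t)^n/n!$.

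By gauge invariance $\phi_i$ depends only on $\B$ and on the variables $\tau_j^\mu=\xi_j^\mu\s_j$ in the ball. Let $I$ be the set of $i$ whose $2n$-ball has at most $\ell$ links. Each pattern affects at most $\ell+1$ of the $\phi_i$ with $i\in I$, and the $\tau^\mu$ are independent under $\PP^*$ given $\B$. McDiarmid's inequality and the entropy inequality therefore give
\[
\Big|\E\sum_{i\in I}\phi_i-\E^*\sum_{i\in I}\phi_i\Big|\le K\ell\sqrt{ND}=o(N).
\]
The mean fraction of clones outside $I$ vanishes as $N\to\infty$ and then $\ell\to\infty$, and $\E^*\phi_1\to C_n(t)$. Thus all limit points of the sequence defining $C_T(t)$ lie within $2(\alpha c^2t)^n/n!$ of $C_n(t)$, for every $n$. This proves the claim on $C_T$.

For $C_B$, write $\sum_\mu M_\mu(0)M_\mu(t)=\sum_ih_i(0)\s_i(t)$ with $h_i=\sum_\mu\xi_i^\mu M_\mu$. The factor $\s_ih_i$ is a local function of the $\tau$'s. It is bounded by $w_i=\sum_{\mu\ni i}k_\mu$, and $\E e^{2w_i}\le K$. The same argument applied to $\s_ih_i\phi_i$ gives $\alpha C_B(t)=\lim_n\E\,\nu(h_oP_t\s_o)$. The ferromagnetic heat-bath dynamics preserves increasing functions, so $\nu(\s_vP_t\s_o)\ge0$ for every $v$, by FKG. Keep only one term with $v=o$ in $h_o$. A root without patterns has autocorrelation $e^{-t}$, so the lower bound in \eqref{eq:BT} follows. For the upper bound, Cauchy--Schwarz at finite $N$ gives
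\[
\sum_\mu\av{(P_{t/2}M_\mu)^2}\le\sum_iw_i\av{(P_{t/2}\s_i)^2},
\]
and we split the sum according to whether $w_i\le\log t$.
\end{proof}

By \eqref{eq:BT} it remains to prove \eqref{eq:main} for $C_n(t)$, with constants independent of $n$, for all $n$ large enough depending on $t$.

\bigskip

The lower bound comes from a slow observable: a weighted vote of the large patterns within a correlation length of the root.

\begin{lemma}\label{lem:lower}
Let $k$ be large, $\e=\alpha cq_k$, $R=\lceil\e^{-1/2}\rceil$ and $n\ge R$. Then $C_n(t)\ge\Phi(\e)/K$ for all $t\le\e^2e^{Jk^2/2}$.
\end{lemma}

\begin{proof}
Call a pattern marked if its size is $k+1$, and let $x(\mu)$ be the vertex to which $\mu$ is attached. Put
\[
g_j=\sum_\mu\Gamma_{o\,x(\mu)}\sgn M_\mu ,
\]
where the sum is over marked patterns attached to generations $0,\dots,j-1$. Let $m_j$ and $V_j$ be the first two moments of $X_j=\s_og_j$ under $\E\nu$. We have $X_0=0$ and the compound Poisson recursion
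\[
X_{j+1}=\sum_{\mu\ni o}\Big[\mathbf 1_{\{\mu\text{ marked}\}}\,\s_o\sgn M_\mu+\theta_{k_\mu}\sum_{v\in\mu\setminus o}\s_o\s_vX_j^{(v)}\Big].
\]
Here the $X_j^{(v)}$ are independent copies of $X_j$, independent also of the relative orientations in the patterns at $o$. Let $a$ be the mean of $|M|/(k+1)$ under $\mathrm{CW}_{k+1}$, so that $a\ge1/2$ for large $k$. Then
\[
m_{j+1}=\Lambda m_j+a\e,\qquad V_{j+1}\le\Lambda V_j+\e+2\e km_j+\alpha c^3m_j^2+m_{j+1}^2 .
\]
For $j\le R$ we have $m_j\le2\sqrt\e$, and also $k\sqrt\e\le K$. So $V_{j+1}\le\Lambda V_j+K\e$ for $j<R$. With $g=g_R$ and $m=m_R$, it follows that
\[
V_R\le Km,\qquad m=a\e\sum_{j<R}\Lambda^j\ge\frac{a\e}{1-\Lambda+1/R}\ge\frac{\Phi(\e)}2 .
\]

Flipping $\s_v$ changes $\sgn M_\mu$ only if $v\in\mu$ and $|M_\mu|\le2$. For a marked pattern, $\nu(|M_\mu|\le2)\le K2^ke^{-Jk^2/2}$. If $n_v$ is the number of patterns containing $v$, Cauchy--Schwarz gives
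\[
\Dir(g)\le K2^ke^{-Jk^2/2}\sum_\mu p_{o\,x(\mu)}\sum_{v\in\mu}n_v ,
\]
with the same range of $\mu$ as in $g$. Given $\mu$ and the patterns leading to it, each $n_v$ has mean at most $2+\alpha c$. Hence $\E\Dir(g)\le Kk2^ke^{-Jk^2/2}m$. Since $m\ge\e/2$ and $k2^k\e\to0$, we get $t\,\E\Dir(g)\le m^2/4$ in the stated range of $t$. By the spectral theorem $\nu((g-P_{t/2}g)^2)\le t\Dir(g)$. Therefore
\[
\sqrt{C_n(t)V_R}\ge\E\nu(g\,P_{t/2}\s_o)=\E\nu(\s_oP_{t/2}g)\ge m-\sqrt{t\,\E\Dir(g)}\ge m/2 ,
\]
and $C_n(t)\ge m/K$.
\end{proof}

As $\log(1/\e)\sim k\log k$, Lemma~\ref{lem:lower} applies with $k=\lceil k_t+K\log k_t\rceil$ for a large $K$. By \eqref{eq:stirling}, this is the lower bound in \eqref{eq:main}.

\bigskip

For the upper bound we freeze the large patterns and a few atypical vertices. We then show that what is left of the first $R$ generations relaxes within the switching time of its largest pattern, multiplied by a power of $R$. The next two lemmas say which vertices are atypical. Call a random variable $X\ge0$ \emph{$\lambda$-light} if $\E e^{\lambda X}\le2$.

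\begin{lemma}\label{lem:light}
There is $\lambda=\lambda(c,\beta)>0$ such that $1+d(o)$ and $r\sum_{w\in L_j(o)}p_{ow}\pi_w^r$ are $\lambda$-light for all $r\ge1$ and $j\ge0$.
\end{lemma}

\begin{proof}
The claim on $d(o)$ is clear. Let $X_w$ be a $1$-light function of $\T_w$, and let
$\psi_j(s)=\log\E\exp(s\sum_{w\in L_j(o)}p_{ow}X_w)$. Then $\psi_0(s)\le s$ on $[0,1]$, and
\[
\psi_{j+1}(s)=\alpha c\,\E\big[e^{\kappa\psi_j(s\theta_{\kappa+1}^2)}-1\big].
\]
Suppose that $\psi_j(s)\le s+bs^2$ on $[0,1/b]$, where $b\ge3$. From $e^y-1\le y+y^2e^y/2$ and \eqref{eq:means} we get $\psi_{j+1}(s)\le s+(\rho b+K)s^2$ on this interval, with $K=2\alpha_cc\,\E\kappa^2e^\kappa$. So the bound propagates if $b\ge K/(1-\rho)$, and $\psi_j(1/b)\le2/3<\log2$ for all $j$. Thus weighted sums of $\lambda$-light variables over a generation are $(\lambda/b)$-light.

It now suffices to treat $r\pi_o^r$. Let $m=\lfloor r/2\rfloor$. Then $\pi_o^r\le\sum_{w\in L_m(o)}p_{ow}\pi_w^{r-m}$, and $\E\pi_w^{r-m}\le4/r$ by \eqref{eq:2r}. By \eqref{eq:means}, all these $p_{ow}$ are at most $1/r$, except on an event of probability at most $r^2\rho^m$. Off that event, condition on the first $m$ generations and use $e^y\le1+2y$ on $[0,1]$. For $\lambda\le1$ this gives
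\[
\E e^{\lambda r\pi_o^r}\le\E\exp\Big(8\lambda\sum_{w\in L_m(o)}p_{ow}\Big)+e^{\lambda r}r^2\rho^m .
\]
For small $\lambda$ both terms are bounded in $r$, the first by the previous paragraph. By Jensen's inequality, a further decrease of $\lambda$ brings the bound down to $2$.
\end{proof}

For a descending path $\gamma$, let $|\gamma|$ be its number of steps, and let $\partial\gamma$ be the set of children of its vertices that are not themselves on $\gamma$. Given an integer $R\ge2$ and constants $K_1,K_2$, put $r_0=\lceil K_2\log R\rceil$. Call a vertex $u$ \emph{regular} if the following hold.
\begin{itemize}
\item[(a)] Every descending path $\gamma$ from $u$ with $|\gamma|\le3r_0$ has $\sum_{y\in\partial\gamma}(1+d(y))\le K_1r_0$.
\item[(b)] For every $r\ge r_0$ we have $\pi_u^r\le1/2$.
\item[(c)] For every $r\ge r_0$, every descending path $\gamma$ from $u$ with $|\gamma|=r$ has
\[
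\sum_{y\in\partial\gamma}\ \sum_{w\in L_r(u)\cap\T_y}p_{yw}\pi_w^r\le K_1 .
\]
\end{itemize}
Regularity of $u$ depends only on $\T_u$.

\begin{lemma}\label{lem:reg}
One can choose $K_1,K_2$, independently of $R$, so that $\PP(o\text{ is not regular})\le1/R$.
\end{lemma}

\begin{proof}
Let $X_y$ be a $\lambda$-light function of $\T_y$, where the function may depend on the generation of $y$. The subtrees hanging off a path are independent. Conditioning on one generation at a time, with $d=d(o)$,
\[
\E\sum_{|\gamma|=j}\exp\Big(\lambda\sum_{y\in\partial\gamma}X_y\Big)\le(\E\,d2^{d-1})^j\,\E2^d\le K^{j+1}.
\]
Apply this and Markov's inequality to the variables of Lemma~\ref{lem:light}. For large $K_1$, (a) fails with probability at most $e^{-r_0}$, and (c) fails for a given $r$ with probability at most $e^{-r}$. By the case $j=0$ of Lemma~\ref{lem:light}, (b) fails for a given $r$ with probability at most $2e^{-\lambda r/2}$. Sum over $r\ge r_0$ and take $K_2$ large.
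\end{proof}

Given also an integer $k\ge2$, call a vertex \emph{bad} if it is not regular or has an attached pattern of size larger than $k$. Let $U$ be the set of vertices in generations $0,\dots,R-1$ that are neither bad nor children of bad vertices. For a set $Q$ of vertices, let $A(Q)\ge1$ be the least constant such that
\[
\Var g\le A(Q)\sum_{v\in Q}\av{\Var_vg}
\]
for all $g$, in every state in which exactly the spins outside $Q$ are pinned.

\begin{lemma}\label{lem:gap}
If $n\ge2R$, then $A(U)\le e^{Jk^2/2}R^K$ for every realization of the tree.
\end{lemma}

The proof follows the recursion on overlapping blocks that Ding, Lubetzky and Peres \cite{DLP} used on regular trees. At short scales we use a path-sum bound of the kind found in \cite{MS,Sch}. At long scales we combine comparison with erasure channels \cite{PW}, random pinning \cite{CE}, and a weighted row-sum bound similar to one in \cite{EZ}.

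\begin{proof}
We use three standard facts. First, the constant $A$ of a product measure is at most the largest constant of its factors, and it is $1$ for the uniform measure. Second, changing the log-density by a function of oscillation $\Delta$ multiplies $A$ by at most $e^\Delta$. Third, let $Q=Q_1\cup Q_2$, and suppose that the maximal correlation of $\s_{Q\setminus Q_1}$ and $\s_{Q\setminus Q_2}$ is at most $\varrho<1$ for every pinning outside $Q$. Then
\begin{equation}\label{eq:two}
A(Q)\le\frac{A(Q_1)+A(Q_2)}{1-\varrho},
\end{equation}
because the sum of the two conditional expectations has norm at most $1+\varrho$ on centred functions.

For $h\le R$, let $A_h$ be the maximum of $A(Q)$ over sets $Q\subset U$ that lie in $h$ consecutive generations. By the first fact we may take $Q$ connected in $\G$. Let $u=o$ if $o\in Q$, and otherwise let $u$ be the parent of a highest vertex of $Q$. Then $u$ is not bad, and $Q$ lies in $\T_u$ at depth at most $h$ below $u$.

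\emph{Short scales, $h\le3r_0$.} For $x\in\T_u$ let $Q_x=Q\cap\T_x\setminus\{x\}$. In the measure on $Q_x$, replace $\s_y$ by $+1$ in the patterns attached to $y$, for every child $y$ of $x$. This changes the log-density by a function of oscillation at most $4J|L_2(x)|$. The new measure is a product, with one factor for each $Q_y$ and one for each pattern attached to $x$. Such a pattern has size at most $k$ if it meets $Q_x$, since children of bad vertices are not in $U$. Its log-density then has oscillation at most $Jk^2/2$. Hence
\[
A(Q_x)\le e^{4J|L_2(x)|}\max\Big\{e^{Jk^2/2},\ \max_{y\in L_1(x)}A(Q_y)\Big\}.
\]
In the same way $A(Q)\le e^{4Jd(u)}A(Q_u)$. For a descending path $\gamma$ from $u$,
\[
d(u)+\sum_{x\in\gamma}|L_2(x)|=|\gamma|+\sum_{y\in\partial\gamma}(1+d(y)).
\]
Iterating and using (a), we obtain $A_h\le e^{Jk^2/2+Kr_0}$.

\emph{Long scales, $h>3r_0$.} Let $r=\lfloor h/3\rfloor$. Let $Q_1$ be the part of $Q$ at depth less than $2r$ below $u$, and $Q_2$ the part at depth greater than $r$. Each spans at most $\lceil2h/3\rceil$ generations. We claim that \eqref{eq:two} holds with $1-\varrho^2=e^{-1-2K_1}$.

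Let $f$ be a function of $\s_{Q\setminus Q_2}$, and let $W=L_r(u)\cap Q$. By the Markov property, revealing $\s_{Q\setminus Q_1}$ has the same effect on $f$ as revealing $Y_w=\s_{L_r(w)}$ for all $w\in W$. In any pinned state, $\av{f|\s_w}$ is affine in $\s_w$, and $f$ and $Y_w$ are independent given $\s_w$. Lemma~\ref{lem:perc} thus gives
\[
\Var\av{f|Y_w}\le\pi_w^r\Var\av{f|\s_w}.
\]
So revealing $Y_w$ removes no more variance, on average, than revealing $\s_w$ with probability $\pi_w^r$ and nothing otherwise. Make this replacement for one $w$ at a time, conditioning on the other observations. We obtain
\[
\av{\Var(f\,|\,\s_{Q\setminus Q_1})}\ge V(1),
\]
where $V(s)$ is the mean conditional variance of $f$ at time $s$ when each $\s_w$, $w\in W$, is revealed independently at rate $z_w=-\log(1-\pi_w^r)$. Vertices of $W$ are regular, so $z_w\le2\pi_w^r\le1$ by (b).

In the current pinned state, variance is lost at the mean rate $\sum_wz_w\Cov(f,\s_w)^2/\Var\s_w$, where the sum is over unrevealed $w$. This is at most $\Var f$ times the top eigenvalue of the Gram matrix $(\sqrt{z_vz_w}\Corr(\s_v,\s_w))$. By \eqref{eq:DSS}, that eigenvalue is at most the top eigenvalue $\zeta$ of $(\sqrt{z_vz_w}\,\Gamma_{vw})_{v,w\in W}$. Hence $V'\ge-\zeta V$, and $V(1)\ge e^{-\zeta}\Var f$. Conjugating by a diagonal matrix and taking row sums,
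\[
\zeta\le\max_{v\in W}\sum_{w\in W}z_w\,\frac{\Gamma_{vw}\Gamma_{uw}}{\Gamma_{uv}} .
\]
Let $\gamma$ be the path from $u$ to $v$. Each $w\ne v$ lies in $\T_y$ for exactly one $y\in\partial\gamma$. Let $x$ be the parent of $y$, and let $y'$ be the child of $x$ on $\gamma$. Then
\[
\frac{\Gamma_{vw}\Gamma_{uw}}{\Gamma_{uv}}=p_{yw}\,\frac{\Gamma_{yy'}\Gamma_{xy}}{\Gamma_{xy'}}\le p_{yw},
\]
because the last fraction is $\Gamma_{xy}$ if $y$ and $y'$ share a pattern, and $\Gamma_{xy}^2$ otherwise. By (c), $\zeta\le1+2K_1$, which proves the claim.

We conclude that $A_h\le KA_{\lceil2h/3\rceil}$ for $3r_0<h\le R$. After $O(\log R)$ iterations we reach the short scales, so $A(U)\le A_R\le e^{Jk^2/2}R^K$.
\end{proof}

\bigskip

We can now complete the proof of the theorem. Take $R=\lceil1/q_k\rceil$ with $k$ large, and $n\ge2R$. By Lemma~\ref{lem:reg}, the probability $\e$ that the root is bad is at most $\alpha c\,\PP(\kappa\ge k)+1/R\le Kq_k$. Let $x_j$ be the mean of $\pi_o(F_j)$, where $F_j$ consists of $L_j(o)$ and all bad vertices. The sequence $x_j$ is nonincreasing. Badness of $v$ depends only on $\T_v$, so \eqref{eq:pois} gives $x_{j+1}\le\e+1-e^{-\Lambda x_j}$. Therefore
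\[
(1-\Lambda)x_j+\tfrac13\Lambda^2x_j^2\le x_j-1+e^{-\Lambda x_j}\le\e+x_j-x_{j+1}.
\]
Averaging over $j<R$ gives $x_R(1-\Lambda+x_R)\le Kq_k$, and so $x_R\le K\Phi(q_k)$.

Static screening is turned into a bound on the dynamics by a standard decomposition (compare \cite{MSem}). Let $f=\nu(\s_o\,|\,\s_{U^c})$. A descending path from $o$ first leaves $U$ at a bad vertex or in generation $R$, so Lemma~\ref{lem:perc} gives $\E\nu(f^2)\le x_R$. For $g=P_t\s_o$ the spectral theorem gives $\nu(g^2)\le\nu(\s_og)$ and $\Dir(g)\le1/t$. Hence
\[
\nu(\s_og)=\nu(fg)+\nu\big(\Cov(\s_o,g\,|\,\s_{U^c})\big)\le\tfrac12\nu(f^2)+\tfrac12\nu(\s_og)+\sqrt{A(U)/t}.
\]
By Lemma~\ref{lem:gap},
\[
C_n(t)\le K\Phi(q_k)+2\big(e^{Jk^2/2}R^K/t\big)^{1/2}.
\]
Since $\log R\sim k\log k$, the last term is at most $q_k\le2\Phi(q_k)$ if $k=\lfloor k_t-K'\log k_t\rfloor$ with $K'$ a large constant. By \eqref{eq:stirling} and Lemma~\ref{lem:limit}, this proves \eqref{eq:main}. The limit \eqref{eq:half} follows from $-\log\eta(t)\sim\sqrt{(c/2\beta)\log t}\,\log\log t$.

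For the spectrum, note that $C$ is a bounded limit of completely monotone functions and tends to zero. So $C(t)=\int e^{-xt}\,\mathfrak m(dx)$ for a finite measure $\mathfrak m$ on $(0,\infty)$, and
\[
\omega S(\omega)=\int\frac{2x\omega}{x^2+\omega^2}\,\mathfrak m(dx)\le K .
\]
Let $\delta>0$ and $t=1/\omega\ge1$. Then $e^{-xt}-e^{-xt^{1+\delta}}\le t^\delta\min\{x/\omega,\omega/x\}\le t^\delta\,2x\omega/(x^2+\omega^2)$. Thus $\omega S(\omega)\ge t^{-\delta}[C(t)-C(t^{1+\delta})]$, which is $t^{-\delta-o(1)}$ by \eqref{eq:half}. As $\delta$ is arbitrary, $S(\omega)=\omega^{-1+o(1)}$. \qed

\bigskip

In summary, the weak ergodicity breaking proposed in \cite{source} holds for the interacting network in a precise sense. Throughout the parallel processing phase the autocorrelations tend to zero, but their time integrals diverge, however strong the noise. The percolation threshold leaves no trace in the decay law \eqref{eq:main}. The onset of cross-talk does: up to the error factor in \eqref{eq:main}, the memory follows $\sqrt{\eta(t)}$ while $\eta(t)$ exceeds $(1-\Lambda)^2$, and $\eta(t)/(1-\Lambda)$ afterwards. Our results concern stationary dynamics with $N\to\infty$ taken first. They do not cover the cross-talk phase $\Lambda>1$, the mixing time at finite $N$, or relaxation after a quench.

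\end{document}
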